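# A Short Proof of the Regret Bound for Gaussian Process Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a noise-free Gaussian process bandit problem, a player evaluates a random function at $T$ arms and is paid the largest value found. Grünewälder, Audibert, Opper and Shawe-Taylor (2010) bounded the regret of the optimal strategy when the covariance is Hölder continuous. Their proof uses the posterior process, Dudley's entropy integral and concentration of Gaussian suprema. We derive their bound from two facts: the convexity of the exponential, and the moment generating function of a single normal variable. The proof needs no extra hypotheses and gives smaller constants. We complement it with a short proof of the corresponding lower bound, with an explicit constant.

## 1 INTRODUCTION

Gaussian processes (GPs) are a standard model for objective functions that are costly to evaluate. The kernel says how similar the rewards of nearby arms should be, and a regret bound turns this information into a guarantee on the best of $T$ evaluations. Grünewälder et al. (2010) proved such a guarantee for exact observations, assuming only a Lipschitz mean and a Hölder continuous kernel.

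They compare the optimal strategy with a player who evaluates a regular grid, so the task is to control how far the reward rises between grid points. To do so they condition on the value at the centre of each cell and split the error into three terms. The first requires concentration for suprema of GPs. The second requires the entropy bound of Dudley (1967), a packing estimate and the estimation of an integral. The third requires a study of the posterior mean.

Related discretization errors have since been bounded by direct chaining. Borovkov et al. (2017, Theorem 2) treat centred processes in one dimension on sufficiently fine grids. They apply a union bound at each scale, integrate the tails and estimate the two resulting series. Contal and Vayatis (2016, Section 3) obtain high probability bounds on general spaces by union bounds along a tree, and Shekhar and Javidi (2018) analyse an adaptive algorithm on a tree of partitions.

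Our proof also expands the process along nested grids, but it estimates no maximum or tail at any individual scale. We choose the grids so that the error at a point is an *average* of normal variables with a common variance bound. One use of convexity then bounds the error at all points by a single random variable, whose expectation can be read off.

The ingredients are classical. Chaining goes back to Kolmogorov. Geometric weights inside an exponential moment are used, through Hölder's inequality, by Buldygin and Kozachenko (2000). Controlling a path by an average of a convex function of its normalised increments is the idea of Garsia et al. (1970); see also Bednorz (2006). Our contribution is an arrangement of these ideas that reduces the whole theorem, constants included, to inequality (5) below.

## 2 MAIN RESULTS

Let the arms form the cube $[0,1]^D$ and put $\tilde T=\lfloor T^{1/D}\rfloor$. Suppose the mean has Lipschitz constant $L_\mu$, and the kernel has Hölder exponent $\alpha$ and constant $L_k$ (see Section 4). We show that the optimal expected regret is at most

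$$4\sqrt{\frac{L_k\log T}{(2\tilde T)^\alpha}}+5\sqrt{\frac{(\alpha+2)DL_k}{\alpha(2\tilde T)^\alpha}}+\frac{L_\mu}{2\tilde T}$$

for all $T\ge1$, $D\ge1$ and $\alpha>0$. The main theorem of Grünewälder et al. (2010, Theorem 4.1) is the same statement with $\log(2T)$, $15$ and $\alpha+3$ in place of $\log T$, $5$ and $\alpha+2$. It therefore follows at once.

Their complementary lower bound has the form

$$\kappa\sqrt{\frac{L_k}{2^\alpha(2T)^{\alpha/D}\log T}},$$

where $\alpha\le 1$, $2T$ is a $D$-th power, and $\kappa$ is an unspecified universal constant. In Section 4.4, which the upper bound does not use, we obtain it with $\kappa=1/15$.

## 3 BACKGROUND

### 3.1 GAUSSIAN PROCESSES

Let $r$ be a GP on $X=[0,1]^D$ with mean $\mu$ and covariance $k$, and let $f=r-\mu$. Each increment $f(x)-f(y)$ is a centred normal variable, and

$$\mathbb E\,(f(x)-f(y))^2=[k(x,x)-k(x,y)]+[k(y,y)-k(y,x)].\tag{1}$$

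As usual, the supremum of $r$ refers to a separable version. Thus there is a countable set $S\subset X$ with $\sup_X r=\sup_S r$ almost surely. For a continuous version, any countable dense set will do.

### 3.2 INEQUALITIES

We use the convexity of the exponential in two standard forms. First, whenever the series $a=\sum_{j\ge1}2^{-j}a_j$ converges,

$$e^{a}\le\sum_{j\ge1}2^{-j}e^{a_j}.\tag{2}$$

To see this, sum the inequalities $e^{a_j}\ge e^a(1+a_j-a)$ with weights $2^{-j}$. The second form is the following.

**Lemma 3.1** *Let $N\ge1$ and $\sigma\ge0$. If $\mathbb E e^{\lambda Z}\le Ne^{\lambda^2\sigma^2/2}$ for all $\lambda>0$, then $\mathbb EZ\le\sigma\sqrt{2\log N}$.*

PROOF. Jensen's inequality gives $\mathbb EZ\le(\log N)/\lambda+\lambda\sigma^2/2$. Take the infimum over $\lambda>0$. □

## 4 THE BANDIT GAME AND ITS REGRET

We work under the assumptions of Grünewälder et al. (2010). There are $L_\mu,L_k\ge0$ and $\alpha>0$ such that, for all $x,y\in X$,

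**(A1)** $\;|\mu(x)-\mu(y)|\le L_\mu\|x-y\|_\infty$,

**(A2)** $\;|k(x,x)-k(x,y)|\le L_k\|x-y\|_\infty^\alpha$.

### 4.1 GAME DEFINITION

The player is given $\mu$, $k$ and $T$. In each of $T$ rounds the player selects an arm, using the earlier observations, and sees the exact value of $r$ there. The reward is the largest value seen. The regret is $\sup_X r$ minus the reward.

### 4.2 THE OPTIMAL STRATEGY AND THE GRID STRATEGY

The optimal strategy minimises the expected regret, and we denote its arms by $\hat x_1,\dots,\hat x_T$. The grid strategy cuts $X$ into $\tilde T^D\le T$ equal cubes, plays their centres, and spends any remaining rounds arbitrarily. We denote its arms by $x_1,\dots,x_T$.

### 4.3 GUARANTEE FOR THE OPTIMAL STRATEGY

Put

$$v=\frac{L_k}{(2\tilde T)^\alpha},\qquad m=\lceil4^{1/\alpha}\rceil,\qquad N=(m^2\tilde T)^D.$$

The integer $m$ is chosen so that refining a grid by the factor $m$ at least halves the bound on the standard deviation of its increments.

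**Theorem 4.1** *If (A1) and (A2) hold, then for every $T\ge1$,*

$$\begin{aligned}
\mathbb E\Big\{\sup_{x\in X}r(x)-\max_{t\le T}r(\hat x_t)\Big\}
&\le\mathbb E\Big\{\sup_{x\in X}r(x)-\max_{t\le T}r(x_t)\Big\}\\
&\le4\sqrt{v\log N}+\frac{L_\mu}{2\tilde T}\\
&\le4\sqrt{\frac{L_k\log T}{(2\tilde T)^\alpha}}+5\sqrt{\frac{(\alpha+2)DL_k}{\alpha(2\tilde T)^\alpha}}+\frac{L_\mu}{2\tilde T}.
\end{aligned}$$

PROOF. The first inequality holds by optimality.

For $j\ge0$, partition $X$ into cubes of side $1/(m^j\tilde T)$, using intervals $[a,b)$ in each coordinate and closing the last one. Let $G_j$ be the set of centres, and let $\pi_jx$ be the centre of the cube containing $x$. The partitions are nested, so $\pi_{j-1}\pi_j=\pi_{j-1}$. The grid strategy plays all of $G_0$, so by (A1) its regret is almost surely at most

$$\Delta+\frac{L_\mu}{2\tilde T},\qquad\text{where }\ \Delta=\sup_{x\in S}\{f(x)-f(\pi_0x)\}.$$

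Since $\|x-\pi_jx\|_\infty\le1/(2m^j\tilde T)$ and $m^\alpha\ge4$, (1) and (A2) give

$$\mathbb E\,(f(x)-f(\pi_jx))^2\le2v\,4^{-j}\qquad(x\in X).\tag{3}$$

These bounds are summable in $j$, so almost surely $f(\pi_jx)\to f(x)$ for every $x\in S$. They also show that each of the centred normal variables

$$Z_j(y)=2^j\,[f(y)-f(\pi_{j-1}y)]\qquad(j\ge1,\ y\in G_j)$$

has variance at most $8v$. We now have two averages with the same weights:

$$f(x)-f(\pi_0x)=\sum_{j\ge1}2^{-j}Z_j(\pi_jx),\qquad\log N=\sum_{j\ge1}2^{-j}\log|G_j|.\tag{4}$$

The first is a telescoping sum. The second holds because $|G_j|=(m^j\tilde T)^D$ and $\sum_{j\ge1}j2^{-j}=2$.

Fix $\lambda>0$ and apply (2) with $a_j=\lambda Z_j(\pi_jx)-\log|G_j|$. Almost surely, for every $x\in S$,

$$\frac{e^{\lambda[f(x)-f(\pi_0x)]}}{N}\ \le\ \sum_{j\ge1}\frac{2^{-j}}{|G_j|}\,e^{\lambda Z_j(\pi_jx)}\ \le\ \sum_{j\ge1}\frac{2^{-j}}{|G_j|}\sum_{y\in G_j}e^{\lambda Z_j(y)}.\tag{5}$$

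The last expression does not depend on $x$. It is an average, with total weight one, of variables satisfying $\mathbb Ee^{\lambda Z_j(y)}=e^{\lambda^2\operatorname{Var}Z_j(y)/2}\le e^{4\lambda^2v}$. Taking the supremum over $x$ and then the expectation, we get

$$\mathbb Ee^{\lambda\Delta}\le Ne^{4\lambda^2v}.\tag{6}$$

Lemma 3.1 with $\sigma^2=8v$ gives $\mathbb E\Delta\le4\sqrt{v\log N}$. This proves the second inequality.

Finally, $\tilde T^D\le T$ and $m\le2\cdot4^{1/\alpha}$ imply

$$\log N\le\log T+(2\log2)\,\frac{(\alpha+2)D}{\alpha}.$$

The third inequality follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $4\sqrt{2\log2}<5$. □

**Remark.** Markov's inequality applied to (6) also gives a high probability bound. For $0<\delta<1$, the regret of the grid strategy is at most $4\sqrt{v\log(N/\delta)}+L_\mu/(2\tilde T)$ with probability at least $1-\delta$.

### 4.4 A LOWER BOUND

We use the process of Grünewälder et al. (2010), which consists of disjoint bumps with independent heights. We replace their asymptotic analysis of normal tails by a bound on the density of a normal maximum. This bound is an elementary instance of the anti-concentration phenomenon studied by Chernozhukov et al. (2015).

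**Theorem 4.2** *Let $D\ge1$, $L_k,L_\mu\ge0$, $0<\alpha\le1$, $T\ge2$ and $q=\lceil(2T)^{1/D}\rceil$. There is a GP satisfying (A1) and (A2) on which every strategy has expected regret at least*

$$\frac1{15}\sqrt{\frac{L_k}{(2q)^\alpha\log T}}.$$

PROOF. Partition $X$ into $q^D\ge2T$ equal cubes with centres $s_i$. Take independent standard normal variables $Y_i$ and put

$$h=\sqrt{\frac{L_k}{(2q)^\alpha}},\qquad\phi_i(x)=\max\{0,\,1-(2q\|x-s_i\|_\infty)^\alpha\},\qquad r=h\sum_iY_i\phi_i.$$

The mean is zero, so (A1) holds. Each $\phi_i$ vanishes outside its own cube, so $\sum_i\phi_i\le1$. Subadditivity of $t\mapsto t^\alpha$ gives $|\phi_i(x)-\phi_i(y)|\le(2q)^\alpha\|x-y\|_\infty^\alpha$. Hence (A2) holds:

$$|k(x,x)-k(x,y)|\le h^2\sum_i\phi_i(x)\,|\phi_i(x)-\phi_i(y)|\le L_k\|x-y\|_\infty^\alpha.$$

List the $Y_i$ in the order in which their cubes are first visited, followed by the unvisited ones in index order. Each index in the list is determined by the preceding values and the player's independent randomness. The listed values are therefore again independent standard normal variables.

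Let $M_n$ be the maximum of $0$ and the first $n$ listed values. The reward is at most $hM_T$, while $\sup_Xr\ge hM_{2T}$. Write $\Phi$ for the standard normal distribution function and put $F=\Phi^T$. The expected regret is at least

$$h\,\mathbb E(M_{2T}-M_T)=h\int_0^\infty F(t)(1-F(t))\,dt.$$

For $t\ge0$,

$$F'(t)=T\Phi(t)^{T-1}\int_t^\infty s\,\Phi'(s)\,ds\le\int_t^\infty sF'(s)\,ds\le\mathbb EM_T\le2\sqrt{\log T}.$$

The last step is Lemma 3.1, since $\mathbb Ee^{\lambda M_T}\le1+Te^{\lambda^2/2}\le T^2e^{\lambda^2/2}$. As $F(0)\le1/4$, the substitution $u=F(t)$ gives

$$\int_0^\infty F(1-F)\,dt\ge\frac1{2\sqrt{\log T}}\int_{1/4}^1u(1-u)\,du=\frac9{128\sqrt{\log T}}.$$

Since $9/128>1/15$, the proof is complete. □

When $2T$ is a $D$-th power, this is the lower bound displayed in Section 2. Grünewälder et al. (2010, Theorem 4.5) reach it through an intermediate inequality in which the maxima do not include $0$. We neither use nor reprove that inequality. We include $0$ because an arm near the boundary of a cube earns almost zero even when the height of its bump is negative.

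## 5 CONCLUSIONS AND FUTURE WORK

The regret bound for noise-free GP bandits follows from writing the discretization error and $\log N$ as averages with the same weights, and applying convexity. No conditioning, entropy integral or concentration theorem is needed. Normality enters only through single increments. The proof of Theorem 4.1 therefore applies to any separable process that satisfies (A1) and

$$\mathbb Ee^{\lambda(f(x)-f(y))}\le e^{\lambda^2L_k\|x-y\|_\infty^\alpha}\qquad(\lambda\in\mathbb R,\ x,y\in X).$$

For fixed $D$ and $\alpha\le1$, the upper and lower bounds still differ by a factor of order $\log T$. It would be interesting to know whether an equally short argument can narrow this gap.

## References

W. Bednorz. A theorem on majorizing measures. *Annals of Probability*, 34, 2006. arXiv:math/0510373.

K. Borovkov, Y. Mishura, A. Novikov, and M. Zhitlukhin. Bounds for expected maxima of Gaussian processes and their discrete approximations. *Stochastics*, 89, 2017. Theorem number as in arXiv:1508.00099.

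V. V. Buldygin and Yu. V. Kozachenko. *Metric Characterization of Random Variables and Random Processes*. American Mathematical Society, 2000.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 2015. arXiv:1301.4807.

E. Contal and N. Vayatis. Stochastic process bandits: Upper confidence bounds algorithms via generic chaining. 2016. arXiv:1602.04976.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

A. M. Garsia, E. Rodemich, and H. Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal*, 20:565–578, 1970.

S. Grünewälder, J.-Y. Audibert, M. Opper, and J. Shawe-Taylor. Regret bounds for Gaussian process bandit problems. In *AISTATS*, pages 273–280, 2010.

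S. Shekhar and T. Javidi. Gaussian process bandits with adaptive discretization. *Electronic Journal of Statistics*, 12, 2018. arXiv:1712.01447.
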